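# The Critical Width for Mode Collapse in Gaussian-Mixture Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse-KL variational inference often drops modes of its target, and it has not been known how many mixture components are needed to remove the resulting local minima. We answer this for equally weighted Gaussian mixtures, using the overlap-gated gradient decomposition that Balasubramanian and Kasiviswanathan (2026) introduced to study forgetting. For a well-specified target with two modes at distance $\delta$, in any dimension, every suboptimal stable point has exactly one component between the modes. The critical number of components is of order $\delta^{-3}e^{\delta^2/8}$, and we find its exact constant for every misallocation of mass. For any number of modes in any position, collapsed local minima persist up to $e^{(1-o(1))\delta_*^2/8}$ components, where $\delta_*$ is the longest edge of the minimum spanning tree of the modes. For narrow components this exponent is sharp.

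## 1 Introduction

Variational inference (VI) approximates a density $p$ by minimizing $\mathrm{KL}(q\|p)$ over a tractable family. Its best-known failure is *mode collapse*, in which $q$ settles on only some of the modes of $p$. Mixtures are the standard family for multimodal targets. Yet Soletskyi et al. (2024) found numerically that a two-component mixture with fixed weights has a stable collapsed state, even when it can represent the target exactly. The obvious remedy is a wider mixture, which raises the question:

> *Does adding components remove mode collapse, and how many does it take?*

We study the fixed-weight, fixed-variance family of Huix et al. (2024) on a Gaussian-mixture target:
$$
p=\sum_{j=1}^K\alpha_j\,\mathcal N(\mu_j,I_d),\qquad q=\frac1n\sum_{k=1}^n\mathcal N(m_k,\sigma^2I_d),\qquad L(m)=\mathrm{KL}(q\|p).
$$
Here $K,n\ge2$, the $\mu_j$ are distinct, $\alpha_j>0$ and $0<\sigma\le1$. We call $n$ the *width*. The case $\sigma=1$ is well specified.

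Our starting point comes from continual learning. Balasubramanian and Kasiviswanathan (2026) showed by Stein's identity that one mode acts on a component at another mode only through misassignment probabilities. These are bounded using the Bhattacharyya coefficient $e^{-\delta^2/8}$. For them, the weakness of this force protects old behavior. In VI, the same force is all that pulls a component toward a missing mode. We show that it is opposed by a force of order $1/n$, so the critical width is roughly the reciprocal of the overlap.

| Setting | Collapsed local minima exist if | All stable points have the right masses if |
|---|---|---|
| Two modes, $\sigma=1$ | $n\le c\,\delta^{-3}e^{\delta^2/8}$, with sharp $c$ (Theorem 2.2) | $n\gg\delta^{-3}e^{\delta^2/8}$ (Theorem 2.2) |
| $K$ modes, narrow components | $\log n\le(1-\epsilon)\delta_*^2/8$ (Theorem 3.1) | $\log n\ge(1+\epsilon)\delta_*^2/8$ (Corollary 3.1) |
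| $K$ modes, any $\sigma\le1$ | $\log n\le(1-\epsilon)\delta_*^2/8$ (Theorem 3.1) | not determined here |

*Table 1. Summary of results, in the limit of large separation.*

### 1.1 Intuition via a Single Displaced Component

The following calculation is a heuristic and is not used in the proofs. Take equal modes at $0$ and $\delta=2a$, and let $\varphi$ be the standard normal density. Place $n-1$ components at the origin and one at a small distance $t>0$.

The empty mode pulls a component at $x$ with force about $\pi\varphi(a)e^{ax}$. The displaced component therefore feels an excess pull $\pi\varphi(a)(e^{at}-1)$. The displacement also gives $q$ an excess variance $t^2/n$, which creates a restoring force $t^3/n$. The two forces can balance exactly when
$$
n\,\pi a^3\varphi(a)\le\max_{\xi>0}\frac{\xi^3}{e^\xi-1}.
$$
Section 2 shows that this is the only mechanism of collapse in the two-mode model.

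### 1.2 Related Works

Lambert et al. (2022) formulated mixture VI as a Wasserstein gradient flow. Huix et al. (2024) proved descent and approximation guarantees for our family, but did not address which critical point is reached. The flow is a relative of the blob method of Carrillo et al. (2019).

The closest work is Soletskyi et al. (2024). They treat two components with means on a sphere, and establish the existence and stability of the collapsed state numerically. Fogliani et al. (2026) study annealing in a related two-mode model. Brandon et al. (2026) find collapsed attractors for linear normalizing flows, and Tyurin (2026) treats the reverse Fisher divergence. We know of no earlier threshold in the width.

More is known for maximum likelihood. Spurious optima exist (Jin et al., 2016; Chen et al., 2024). With learned weights, global convergence holds under mild over-parameterization and separation (Zhou et al., 2025), and on the line (arXiv:2612.34252).

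We borrow several tools besides the overlap-gated decomposition.

- Counting sign changes of mixtures is classical (Karlin, 1968; Lindsay and Roeder, 1997).
- Our reduction to a line adapts an identity of Xu et al. (2024).
- Relocating one particle of a minimizer is a standard device in discrete energy problems.
- Our use of the trace of the Hessian is a static counterpart of the divergence computation of Banerjee et al. (2025) for Stein variational gradient descent.

## 2 Mode Collapse in the Two-mode Model

All proofs are in Appendix A.

### 2.1 Stable Points and Overlap-gated Forces

This subsection applies to every $K$ and $\sigma$. Let $s_j(y)$ and $r_k(y)$ be the responsibilities (posterior component probabilities) under $p$ and $q$. Put $\bar\mu=\sum_js_j\mu_j$ and $\bar m=\sum_kr_km_k$. Write $\mathbb E_x$ for expectation over $Y=x+\sigma Z$ with $Z\sim\mathcal N(0,I_d)$. For a given configuration $m$, define
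$$
\psi=\log(p/q),\qquad G(x)=\mathbb E_x\psi(Y).
$$

**Definition 2.1.** A configuration $m$ is *stable* if $\nabla L(m)=0$ and $\nabla^2L(m)\succeq0$.

Every local minimum is stable.

**Lemma 2.1.** *We have $\nabla_{m_k}L=-\frac1n\nabla G(m_k)$. If $\sigma=1$, then*
$$
\nabla G(x)=\mathbb E_x[\bar\mu-\bar m],\qquad \nabla^2G(x)=\mathbb E_x\big[\mathrm{Cov}_{s(Y)}(\mu_j)-\mathrm{Cov}_{r(Y)}(m_k)\big].\tag{2.1}
$$
*At a stable point, for any $\sigma$:*

1. *$\nabla^2G(m_k)\preceq0$ whenever $m_k=m_l$ for some $l\ne k$;*
2. *$\sigma^2\Delta G(m_k)\le\mathbb E_{m_k}[r_k(Y)|Z|^2]$ for every $k$.*

The first identity in (2.1) is the decomposition of Balasubramanian and Kasiviswanathan (2026, Theorems 2.3 and D.1), evaluated at an arbitrary point.

### 2.2 One Component Holds Every Spurious Stable Point in Place

For the rest of Section 2, let $\sigma=1$ and $p=\alpha\mathcal N(0,I_d)+(1-\alpha)\mathcal N(\delta e_1,I_d)$. We identify the axis $\mathbb Re_1$ with $\mathbb R$.

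**Theorem 2.1 (Structure of Critical Points).** *Let $n\ge2$, $d\ge1$ and $\delta>0$ be arbitrary, and let $m$ be a critical point with $q\ne p$.*

**(A)** *The means lie on the axis and occupy at most three locations $x_-<0<t<\delta<x_+$. The location $t$ is always occupied. Moreover $G''(t)>0$, and $G'<0$ on $(0,t)$.*

**(B)** *If $m$ is stable, exactly one mean equals $t$.*

**(C)** *If $d=1$, exactly one mean equals $t$ whenever $m$ is a limit point of gradient flow started from pairwise distinct means.*

We call a critical point with $q\neq p$ and exactly one mean at $t$ a *sentinel configuration*. However wide the mixture is, any misallocation of mass is sustained by a single component of weight $1/n$.

### 2.3 The Critical Width Is the Inverse Overlap

Let $a=\delta/2$ and $w=\max_{\xi>0}\xi^3/(e^\xi-1)\approx1.4214$, which is attained at $\xi_0\approx2.82$. Define
$$
n_\star=\frac{w}{\pi a^3\varphi(a)}\approx9.07\,\delta^{-3}e^{\delta^2/8}.
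$$
Let $\beta$ be the fraction of means that are closer to $0$ than to $\delta$. Its correct value is $\alpha$. We measure the imbalance by
$$
\Gamma(\beta)=\beta\Big(\sqrt{\tfrac{1-\alpha}{\alpha}}-\sqrt{\tfrac{1-\beta}{\beta}}\Big)\qquad(\beta\ge\alpha).
$$
For $\beta\le\alpha$, use the same formula with $(\alpha,\beta)$ replaced by $(1-\alpha,1-\beta)$.

**Theorem 2.2 (Sharp Critical Width).** *Fix $\alpha\in(0,1)$ and $\beta_\infty\in[0,1]\setminus\{\alpha\}$. Let $\delta\to\infty$ and $n/n_\star\to\lambda\in[0,\infty]$, with $d$ arbitrary.*

**(A)** *Suppose $\lambda\Gamma(\beta_\infty)<1$, and either $n\to\infty$ or $\beta_\infty\in\{0,1\}$. Then for all large $\delta$ there is a local minimum with $\lfloor\beta_\infty n\rfloor$ means within $6/\delta$ of $0$ and all others within $6/\delta$ of $\delta$.*

**(B)** *If $\lambda\Gamma(\beta_\infty)>1$, no sequence of sentinel configurations has $\beta\to\beta_\infty$. Hence no sequence of stable points does.*

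**(C)** *If $\lambda=\infty$, then $L\to0$ uniformly over sentinel configurations, and hence over stable points.*

Taking $\beta_\infty=1$ shows that total collapse onto the mode of weight $\alpha$ disappears at $n=(1+o(1))\,n_\star\sqrt{\alpha/(1-\alpha)}$. Taking $n=2$ and $\alpha=1/2$ proves that the stable collapse observed by Soletskyi et al. occurs for unconstrained means.

## 3 Mode Collapse with Many Modes

Let $V_j$ be the Voronoi cell of $\mu_j$. Let $\delta_{\min}$ and $D$ be the smallest and largest distances between modes. For a nonempty $S\subsetneq\{1,\dots,K\}$, put $\delta_S=\min_{i\in S,j\notin S}|\mu_i-\mu_j|$. The longest edge of a minimum spanning tree has length $\delta_*=\max_S\delta_S$, and $D\le K\delta_*$.

### 3.1 Collapse Persists up to Exponential Width

**Theorem 3.1 (Collapsed Local Minima).** *Let $d$ and $\sigma\le1$ be arbitrary. Suppose*
$$
\rho:=\sqrt{2\log(2en/\alpha_{\min})}+\sqrt{8\log K}\le\delta_S/2 .
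$$
*Then $L$ has a local minimum whose means all lie within $\rho$ of $\{\mu_i:i\in S\}$. It satisfies $q(V_j)\le e^{-(\delta_S/2-\rho)^2/2}$ for every $j\notin S$.*

In the well-specified case, collapse onto one mode also has a large trapping region.

**Theorem 3.2 (Trapping of Gradient Flow).** *Let $\sigma=1$, $\mu_1=0$ and $R>0$. Put*
$$
\eta=\tfrac12\sum_{j\ne1}\sqrt{\alpha_j/\alpha_1}\,|\mu_j|\,e^{3R|\mu_j|/2-|\mu_j|^2/8}.
$$
*If $n\eta<R^3e^{-4R^2}$, then gradient flow started with all $|m_k|<R$ has all $|m_k|<3R$ forever.*

For two modes, this covers every radius $1\le R=o(\delta)$ and every width $n\le e^{(1-\epsilon)\delta^2/8}$, once $\delta$ is large.

### 3.2 Beyond the Critical Width, Narrow Components Recover Every Mode

**Theorem 3.3 (No Collapse at Large Width).** *Fix $d$, $K$ and $(\alpha_j)$. Consider a sequence of problems with*
$$
\delta_{\min}\to\infty,\qquad\sigma D^3\to0,\qquad n\sigma^dD^{-4}e^{-\delta_*^2/8}\to\infty .
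$$
*Then every sequence of stable points satisfies $q(V_j)\to\alpha_j$ for all $j$.*

The proof is a Harnack inequality. Stability forces a local average of $q/p$ to be almost constant along any path on which $p$ stays well above $1/(n\sigma^d)$. The spanning tree supplies such paths. Together with Theorem 3.1, this gives the sharp exponent.

**Corollary 3.1.** *Dilate a fixed configuration of modes so that $D\to\infty$, keeping the weights fixed. Let $\sigma=D^{-\kappa}$ with $\kappa>3$, and fix $\epsilon\in(0,1)$.*

- *If $\log n\le(1-\epsilon)\delta_*^2/8$, some local minimum gives vanishing mass to at least one mode.*
- *If $\log n\ge(1+\epsilon)\delta_*^2/8$, every stable point gives every mode its correct mass up to $o(1)$.*

## 4 Conclusion

In the settings above, over-parameterization removes mode collapse, but only when one component weighs about as little as the overlap across the widest gap of the target. For two modes we obtained the exact constant. For general configurations and narrow components we obtained the exact exponent.

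For $K\ge3$ with $\sigma$ of order one, we proved only the lower bound on the critical width. We also did not treat learned weights or covariances, or the time needed to escape above the threshold.

# Appendix

## A Proofs

We first record two auxiliary results.

**Lemma A.1 (Descartes' rule; Karlin, 1968).** *A nonzero exponential sum $\sum_ic_ie^{t_iy}$ with $t_1<t_2<\cdots$ has at most as many real zeros as $(c_i)$ has sign changes. If $h\not\equiv0$ is bounded and continuous with at most $N$ sign changes, then $\varphi*h$ has at most $N$ real zeros, counted with multiplicity.*

**Lemma A.2 (Leakage).** *Let $\sigma=1$.*

*(i) Suppose a mixture has components at $u,u'$ with weights $b,b'$. The responsibility $r'$ of the second satisfies*
$$
\mathbb E_xr'\le\tfrac12\sqrt{b'/b}\;e^{(u'-u)\cdot(x-u)/2-|u'-u|^2/8}.
$$

*(ii) On the line, let $s(y)=ce^{\delta(y-a)}/(1+ce^{\delta(y-a)})$ with $a=\delta/2$. As $\delta\to\infty$, uniformly for $|x|\le3$ and bounded $c\ge0$,*
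$$
\delta\,\mathbb E_xs=\varphi(a-x)(\pi\sqrt c+o(1)),\qquad\delta^2\,\mathbb E_x[s(1-s)]=a\,\varphi(a-x)(\pi\sqrt c+o(1)).
$$

*Proof.* (i) By the AM–GM inequality, $r'\le\frac12\big(b'\varphi(y-u')/(b\varphi(y-u))\big)^{1/2}$. Now integrate. The case $x=u$ is the leakage bound of Balasubramanian and Kasiviswanathan.

(ii) Substitute $y=a+z/\delta$, so that $\varphi(y-x)=\varphi(a-x)e^{-z/2+xz/\delta-z^2/(2\delta^2)}$. Apply dominated convergence, with
$$
\int\frac{ce^{z/2}}{1+ce^z}\,dz=\pi\sqrt c,\qquad\int\frac{ce^{z/2}}{(1+ce^z)^2}\,dz=\frac\pi2\sqrt c.\qquad\square
$$

### A.1 Proof of Lemma 2.1

Move the means along $m+\epsilon v$, and let dots denote derivatives at $\epsilon=0$. Gaussian tails justify differentiation under the integral. We obtain
$$
\dot L=-\int\dot q\,\psi=-\frac1n\sum_kv_k\cdot\nabla G(m_k),\qquad
\ddot L=\int\frac{\dot q^2}{q}-\frac1n\sum_kv_k^\top\nabla^2G(m_k)v_k .
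$$
For $\sigma=1$ we have $\nabla\psi=\bar\mu-\bar m$. The Jacobian of a posterior mean is the posterior covariance, which gives (2.1).

For item 1, take $v_l=-v_k$ and all other entries zero, so that $\dot q=0$. For item 2, move only $m_k$. Then $\int\dot q^2/q=\mathbb E_{m_k}[r_k(v_k\cdot Z)^2]/(n\sigma^2)$. Sum over an orthonormal basis. $\square$

### A.2 Proof of Theorem 2.1

**Reduction to the line.** Let $u\perp e_1$. By (2.1) and criticality,
$$
0=\frac1n\sum_k(u\cdot m_k)\,u\cdot\nabla G(m_k)=-\int q\,(u\cdot\bar m)^2 .
$$
Thus $\sum_k(u\cdot m_k)\varphi(y-m_k)\equiv0$. Distinct Gaussian translates are linearly independent, so every $u\cdot m_k=0$.

On the axis, $L$ equals the one-dimensional objective. Off the axis, data processing shows that $L$ is at least its value at the projected configuration. Hence stable points are stable on the line, and local minima on the line are local minima in $\mathbb R^d$. We take $d=1$ here and in A.3.

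**Part (A).** Put $P=p/\varphi$ and $Q=q/\varphi=\frac1n\sum_ke^{m_ky-m_k^2/2}$. Define
$$
U=e^{-\delta y}PQ\,\psi'=e^{-\delta y}(P'Q-PQ').
$$
Since $P''=\delta P'$,
$$
U'=e^{-\delta y}P\,(\delta Q'-Q'')=e^{-\delta y}P\cdot\frac1n\sum_km_k(\delta-m_k)\,e^{m_ky-m_k^2/2}.\tag{A.1}
$$
If every mean lies in $\{0,\delta\}$, then $U$ is constant, and it is nonzero because $q\neq p$. Then $G'$ has no zero, contradicting criticality.

Otherwise, let $N$ be the number of distinct means. Let $V$ be the number of sign changes of $x(\delta-x)$ along them, so $V\le\min(N-1,2)$. By (A.1), Lemma A.1 and Rolle's theorem, $\psi'$ has at most $V+1$ zeros. Hence $G'=\varphi*\psi'$ has at most $V+1$ zeros with multiplicity.

Each mean is a zero of $G'$. Therefore $V=N-1$, and the means are exactly the zeros of $G'$, all simple.

If $N=1$, the common mean is $t=\delta\,\mathbb E_ts_2\in(0,\delta)$, and $G''>0$ by (2.1).

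If $N\ge2$, the alternation of $x(\delta-x)$ forces one location $t\in(0,\delta)$ and at most one on each side of $[0,\delta]$. When $x_-$ is present, $G'(-\infty)=-x_->0$. So $G'$ crosses downward at $x_-$ and upward at $t$. When only $x_+$ is present, argue symmetrically.

**Part (B).** Combine $G''(t)>0$ with item 1 of Lemma 2.1.

**Part (C).** The objective is coercive, since $L\ge\frac1n\sum_k\mathrm{KL}(\mathcal N(m_k,1)\|p)-\log n$. So the limit set of the flow is a compact connected set of critical points on which $L$ is constant.

Suppose this constant is positive. By (A) and connectedness, the set of labels whose means lie in $(0,\delta)$ is the same at every limit point. If it contains two labels $k\ne l$, then $m_k-m_l\to0$. Also $m_k\ne m_l$ at all times, by uniqueness of solutions.

But $n(\dot m_k-\dot m_l)=G''(\xi)(m_k-m_l)$ for some $\xi$ between the two means. By (A) and compactness, $G''(\xi)>0$ at all large times. So $|m_k-m_l|$ eventually increases, a contradiction. $\square$

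### A.3 Proof of Theorem 2.2

By reflection, assume $\beta_\infty>\alpha$. Put $\gamma=\Gamma(\beta_\infty)/\beta_\infty>0$ and $s=s_2$. Implied constants do not depend on $\delta$.

**Proof of Part (A).** Let $\beta=\lfloor\beta_\infty n\rfloor/n$ and $T=\xi_0/a<6/\delta$. Minimize $L$ over configurations with $\beta n$ *left* means in $[-T,T]$ and the remaining *right* means in $[\delta-T,\delta+T]$. It suffices to show that the minimizer is interior. At each left mean $x$,
$$
G'(x)\le0\ \text{ if }x<T,\qquad G'(x)\ge0\ \text{ if }x>-T.\tag{A.2}
$$

Let $q_L,q_R$ be the normalized sub-mixtures and $\bar m_L,\bar m_R$ their posterior means. Let $r_R=(1-\beta)q_R/q$, which is zero if $\beta_\infty=1$. By (2.1), $G'=f-g$, where
$$
f(x)=\mathbb E_x\big[\delta s-r_R(\bar m_R-\bar m_L)\big],\qquad g(x)=\mathbb E_x\bar m_L .
$$
Let $\bar x$ and $v$ be the empirical mean and variance of the left means. Under $q_L$, each posterior weight is at least $e^{-2T|y|-T^2}$ times its prior weight. Since $g'$ is an expected posterior variance,
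$$
g'\ge(1-o(1))\,v\quad\text{on }[-T,T].\tag{A.3}
$$

For $y\in[-\delta,2\delta]$, the ratios $q_L(y)/\varphi(y)$ and $q_R(y)/\varphi(y-\delta)$ lie between positive constants. Other values of $y$ contribute $o(\varphi(a))$ to $f$. So Lemma A.2(ii) gives $|f|\lesssim\varphi(a)$ on $[-T,T]$.

By (A.2), $xG'(x)\ge0$ at every left mean. The average of $g$ over the left means is $\bar x$, by the tower property. Averaging and using (A.3),
$$
\bar x^2+(1-o(1))v^2\le\operatorname{avg}\,xg(x)\le\operatorname{avg}\,xf(x)\lesssim\varphi(a).
$$
The same argument applies to the right group, if there is one. Thus the average distance of each group from its mode is $o(1/\delta)$, and both ratios above are $1+o(1)$. Lemma A.2(ii) now gives
$$
f(x)=\varphi(a)e^{ax}(\pi\gamma+o(1))\quad\text{uniformly on }[-T,T].\tag{A.4}
$$

Let $x\le x'$ be the extreme left means, and suppose one of them equals $\pm T$. Since $x\le\bar x\le x'$ and $\bar x=o(T)$,
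$$
x\le o(T),\qquad x'-x\ge(1-o(1))T,\qquad v\ge(1-o(1))\frac{T^2}{\beta n}.
$$
By (A.2), $G'(x)\le0\le G'(x')$. Using (A.3), (A.4) and convexity of the exponential,
$$
(1-o(1))\frac{T^2}{\beta n}\le\frac{g(x')-g(x)}{x'-x}\le\frac{f(x')-f(x)}{x'-x}\le(1+o(1))\,\pi\gamma\varphi(a)\frac{e^{\xi_0}-1}{T}.
$$
This says $\lambda\Gamma(\beta_\infty)\ge1$, a contradiction.

For the right group, reflect the line. Then (A.4) holds with $\gamma$ replaced by $\sqrt{\alpha/(1-\alpha)}-\sqrt{\beta_\infty/(1-\beta_\infty)}<0$. A mean on the boundary would give $0\le g(x')-g(x)\le f(x')-f(x)<0$. So the minimizer is interior.

**Proof of Part (B).** Suppose such a sequence exists. Since $\lambda>0$, we have $1/n\lesssim\delta^3\varphi(a)$. Let $\beta_-\to\beta_\infty$ and $\beta_+\to1-\beta_\infty$ be the weights at $x_-$ and $x_+$. Let $r_-,r_t,r_+$ be the responsibilities of the three locations. Put
$$
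\tau=t-x_-,\qquad\delta'=x_+-x_->\delta .
$$
If $x_+$ is absent, drop the terms involving it. By (2.1),
$$
G'(x)=\delta\,\mathbb E_xs-x_--\tau\,\mathbb E_xr_t-\delta'\,\mathbb E_xr_+ .\tag{A.5}
$$

*Step 1: $x_-$ is exponentially small.* Evaluate (A.5) at $x_-$ and apply Lemma A.2(i):
$$
|x_-|\lesssim n^{-1/2}\tau e^{-\tau^2/8}+\delta'e^{-\delta'^2/8}\lesssim e^{-\delta^2/17}.
$$

*Step 2: $t<a-\sqrt\delta$.* By Theorem 2.1(A), it suffices to show $G'(x)>0$ at $x=a-\sqrt\delta$. Put $h=\psi-\log(\alpha/\beta_-)$ and $z=\delta(y-a)$. Stein's identity gives $G'(x)=\mathbb E_x[(Y-x)h(Y)]$. We compare each range of $Y$ with $\theta=\varphi(\sqrt\delta)\asymp e^{-\delta/2}$.

For $y\le x$, the bound $q\ge\beta_-\varphi(\cdot-x_-)$ gives $h\le O(e^{-\delta^{3/2}})+|x_-y|+x_-^2$. For $y>\delta$, the bound $q\le1$ gives $h\ge-O(1)-(y-\delta)^2/2$. Both ranges contribute at least $-o(\theta)$.

For $y\in[x,\delta]$, we have
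$$
q(y)\le\beta_-\varphi(y)+\beta_+\varphi(y-\delta)+\tfrac1n,\qquad p(y)\gtrsim\varphi(a)e^{|z|/4}.
$$
Since $\beta_\infty>\alpha$, there are constants $\epsilon,C>0$ such that
$$
e^{-h}\le1-\epsilon s+C\delta^3e^{-|z|/4}.
$$
In particular $h\ge\epsilon/2$ when $z\ge20\log\delta$. That range contributes at least $(\epsilon/2-o(1))\theta$. The remainder of $[x,\delta]$ contributes at least
$$
-\frac\theta\delta\int\Big(\sqrt\delta+\frac{|z|}\delta\Big)e^{|z|/\sqrt\delta}\log\big(1+C\delta^3e^{-|z|/4}\big)\,dz=-O\Big(\frac{\theta\log^2\delta}{\sqrt\delta}\Big).
$$
Hence $G'(x)>0$.

*Step 3: $t<1$.* Let $\tilde r=r_+/(r_-+r_+)$. Then $r_+\le\tilde r$ and $r_-r_+\le\tilde r(1-\tilde r)$. Lemma A.2(ii) applies to $\tilde r$ with separation $\delta'$ and origin $x_-$. Its prefactors decrease with the separation, and $\delta|x_-|\to0$. So for $x_-\le x\le x_-+3$,
$$
\max\Big\{\delta'\,\mathbb E_xr_+,\ \frac{\delta'^2}{a}\,\mathbb E_x[r_-r_+]\Big\}\le\varphi(a-x)\big(\pi\sqrt{\beta_+/\beta_-}+o(1)\big).\tag{A.6}
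$$
Completing the square gives, for any $H\ge0$,
$$
\mathbb E_x\Big[\frac{r_t}{r_-}H\Big]=\frac{e^{\tau(x-x_-)}}{n\beta_-}\,\mathbb E_{x+\tau}H .\tag{A.7}
$$
By (A.5)–(A.7) and Step 2,
$$
G'(1)\ge\varphi(a)e^{a-1/2}(\pi\gamma-o(1))-O\big(\delta^4\varphi(a)e^{a-\sqrt\delta}\big)>0 .
$$
So $t<1$, again by Theorem 2.1(A).

*Step 4: the balance of forces.* By (2.1),
$$
G''(x)=\mathbb E_x\big[\delta^2s(1-s)-\delta'^2r_-r_+-(x_+-t)^2r_tr_+-\tau^2r_-r_t\big].
$$
Let $x\in[x_-,t]$. By (A.7) with $H=r_-r_+$, and by (A.6), the third term is $O(\delta\varphi(a-3)/n)=o(\varphi(a))$. Treat the other terms by Lemma A.2(ii), (A.6) and (A.7). With $\xi=x-x_-\in[0,\tau]$, this gives
$$
G''(x)\ge a\varphi(a)e^{a\xi-\tau^2/2}(\pi\gamma-o(1))-\frac{\tau^2e^{\tau^2}}{n\beta_-}.
$$
Since $G'(x_-)=G'(t)=0$, the left side integrates to zero over $[x_-,t]$. Therefore
$$
(1-o(1))\,n\beta_-\gamma\,\pi a^3\varphi(a)\le e^{3\tau^2/2}\frac{(a\tau)^3}{e^{a\tau}-1}\le w+o(1).
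$$
For the last inequality, the prefactor tends to $1$ if $\tau\le\delta^{-1/2}$, and the fraction tends to $0$ if $\delta^{-1/2}<\tau\le2$. Thus $\lambda\Gamma(\beta_\infty)\le1$, a contradiction.

A stable point is either a sentinel configuration or has $q=p$, and in the latter case $\beta=\alpha$. This proves the claim for stable points.

**Proof of Part (C).** By (B), $\beta\to\alpha$ along any sequence of sentinel configurations. Step 1 and its reflection give $x_-\to0$ and $x_+-\delta\to0$. Match each component to its nearest mode. The log-sum inequality gives
$$
L\le\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}+x_-^2+(x_+-\delta)^2+\frac{\delta^2}{n}\to0 .\qquad\square
$$

### A.4 Proof of Theorem 3.1

Let $\Omega$ be the closed $\rho$-neighborhood of $\{\mu_i:i\in S\}$. Let $m$ minimize $L$ over $\Omega^n$, with value $L^*$. Write
$$
\mathcal F(x)=\mathrm{KL}(\mathcal N(x,\sigma^2I)\|p),\qquad\mathcal F_0=\mathrm{KL}(\mathcal N(0,\sigma^2I)\|\mathcal N(0,I)).
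$$
Placing all means at one mode shows $L^*\le\mathcal F_0+\log(1/\alpha_{\min})$.

Let $f_l$ be the $l$-th component density divided by $n$. Fix $k$, and put $b=q-f_k$ and $\Phi(f)=\int f\log(f/p)$. The function $u\log u$ is superadditive, so
$$
L^*\ge\Phi(b)+\frac1n\big(\mathcal F(m_k)-\log n\big).
$$
Now move $m_k$ to $m_l$, where $l\ne k$. Minimality, convexity of $\Phi$ and $f_l\le b$ give
$$
L^*\le\Phi(b+f_l)\le\Phi(b)+\int f_l\log(2e\,b/p).
$$
Averaging over $l\neq k$ yields $L^*\le\frac n{n-1}\Phi(b)+\frac1n\log(2e)$. Eliminating $\Phi(b)$,
$$
\mathcal F(m_k)\le L^*+\log(2en)\le\mathcal F_0+\log(2en/\alpha_{\min}).\tag{A.8}
$$

If $x\in\partial\Omega$, then $|x-\mu_j|\ge\rho$ for all $j$. Put $X_j=\frac12|x-\mu_j|^2+\sigma(x-\mu_j)\cdot Z$. Since $p\le\max_j\varphi(\cdot-\mu_j)$, Jensen's inequality gives, for $0<\theta\le1$,
$$
\mathcal F(x)-\mathcal F_0\ge\mathbb E\min_jX_j\ge-\frac1\theta\log\sum_j\mathbb Ee^{-\theta X_j}\ge(1-\theta)\frac{\rho^2}2-\frac{\log K}\theta .
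$$
Take $\theta=\sqrt{2\log K}/\rho$. The right side becomes $\frac\rho2(\rho-\sqrt{8\log K})$, which exceeds $\log(2en/\alpha_{\min})$. By (A.8), no mean lies on $\partial\Omega$. So $m$ is a local minimum.

Finally, for $j\notin S$, a mean within $\rho$ of $\mu_i$ lies at distance at least $\delta_S/2-\rho$ from the half-space of points closer to $\mu_j$ than to $\mu_i$. The Gaussian tail bound gives the estimate on $q(V_j)$. $\square$

### A.5 Proof of Theorem 3.2

Rescale time so that $\dot m_k=\mathbb E_{m_k}\bar\mu-\mathbb E_{m_k}\bar m$. We show that the average $\bar x$ of the means keeps norm below $R$, and that their diameter stays below $2R$. Up to the first violation, all means have norm at most $3R$. Lemma A.2(i) then gives $|\mathbb E_{m_k}\bar\mu|\le\eta$.

By the tower property, $|\dot{\bar x}+\bar x|\le\eta<R$. So $|\bar x|$ cannot reach $R$.

Suppose instead that $m_k-m_l=2Ru$ with $|u|=1$. The posterior variance of the means in direction $u$ is at least $2R^2\min(r_k,r_l)$. For $x$ on the segment from $m_l$ to $m_k$,
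$$
\mathbb E_x[1/r_k]=\sum_ie^{(m_i-m_k)\cdot(x-m_k)}\le ne^{4R^2},
$$
and likewise for $l$. Jensen's inequality gives $\mathbb E_x\min(r_k,r_l)\ge e^{-4R^2}/(2n)$. Integrating along the segment,
$$
u\cdot(\dot m_k-\dot m_l)\le2\eta-2R^3e^{-4R^2}/n<0 .
$$
So the diameter cannot reach $2R$. $\square$

### A.6 Proof of Theorem 3.3 and Corollary 3.1

Place $\mu_1$ at the origin. Implied constants depend only on $d$, $K$, $(\alpha_j)$ and a radius $R$ fixed in Step 2.

Draw $k$ uniformly, and put $M=m_k$ and $Y=M+\sigma Z$, so that $Y\sim q$. Define
$$
\bar Z=\mathbb E[Z\mid Y]=-\sigma\nabla\log q(Y),\qquad b=\nabla\log p=\bar\mu-y .
$$
Then $\operatorname{div}b\ge-d$, and $b$ is $D^2$-Lipschitz. Also $\sigma\nabla\psi=\sigma b+\bar Z$. By Lemma 2.1 and Stein's identity, stability gives
$$
\mathbb E[\sigma b(Y)+\bar Z\mid k]=0,\qquad\mathbb E[Z\cdot\bar Z\mid k]\le\sigma^2d+\mathbb E[r_k|Z|^2\mid k].\tag{A.9}
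$$

*Step 1: a weighted bound on $\bar Z$.* Let $W>0$ be bounded and integrable. Suppose $\log W$ is $\ell$-Lipschitz, where $1\le\ell\le1/\sigma$. Write $\langle W\rangle=\mathbb EW(Y)$. We have $\mathbb EW(M)\lesssim\langle W\rangle$ and
$$
|W(Y)-W(M)|\le\sigma\ell|Z|e^{|Z|}\sqrt{W(Y)W(M)} .
$$
By Cauchy–Schwarz, any random vector $\Xi$ satisfies
$$
\mathbb E\big[|W(Y)-W(M)|(1+|Z|)|\Xi|\big]\lesssim\sigma\ell\sqrt{\langle W\rangle\,\mathbb E[W(Y)|\Xi|^2]}.\tag{A.10}
$$
Put $z_k=(y-m_k)/\sigma$. Since $\sum_kr_k=1$,
$$
\mathbb E[W(M)r_k|Z|^2]\le\frac1{n\sigma^d}\int W(y)\sum_kr_k(y)\,e^{|z_k|}|z_k|^2\varphi(z_k)\,dy\lesssim\frac{\int W}{n\sigma^d}.
$$
Let $J=\mathbb E[W(Y)|\bar Z|^2]=\mathbb E[W(Y)Z\cdot\bar Z]$. Multiply the inequality in (A.9) by $W(M)$, average, and use (A.10). This gives $J\lesssim\sigma^2\langle W\rangle+\int W/(n\sigma^d)+\sigma\ell\sqrt{\langle W\rangle J}$. Hence
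$$
J\lesssim\sigma^2\ell^2\langle W\rangle+\frac{\int W}{n\sigma^d}.\tag{A.11}
$$

*Step 2: the Harnack inequality.* Let $\tilde p$ be $p$ composed with projection onto the ball of radius $3D$. Then $\log\tilde p$ is $4D$-Lipschitz and $\tilde p\gtrsim e^{-5D^2}$. Let $\chi$ be the probability density proportional to $e^{-20D|y|}$. For $|x|\le2D$, define
$$
W_x(y)=\chi(y-x)/\tilde p(y),\qquad F(x)=\langle W_x\rangle=\big(\chi*(q/\tilde p)\big)(x).
$$
Step 1 applies with $\ell=24D$, and $\int W_x\lesssim1/p(x)$.

With $\tilde b=\nabla\log\tilde p$, we have $\nabla F=-\mathbb E[W_x(Y)(\tilde b+\bar Z/\sigma)]$. The identity in (A.9) turns this into
$$
\nabla F=-\mathbb E\big[(W_x(Y)-W_x(M))(\tilde b(Y)+\bar Z/\sigma)\big]+\mathbb E\big[W_x(M)(b-\tilde b)(Y)\big].
$$
The last integrand vanishes unless $|Y|\ge3D$. There it is $O\big(D^d|Y|e^{|Z|+5D^2-20D|Y|/3}\big)$, so its expectation is $O(e^{-D^2})$. Applying (A.10) and (A.11) to the first term,
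$$
|\nabla F|\lesssim\sigma D^2F+D\sqrt{\frac F{n\sigma^dp(x)}}+e^{-D^2}.
$$

Fix $R>2$. Let $\mathcal T$ be the union of the edges of a minimum spanning tree and the balls $B(\mu_j,R)$. On $\mathcal T$ we have $p\gtrsim e^{-\delta_*^2/8}$. The hypotheses therefore give $|\nabla\log(1+F)|=o(1/D)$ on $\mathcal T$. Any two points of $\mathcal T$ are joined within it by a path of length $O(D)$. Thus
$$
1+F(x)=(1+o(1))(1+F(0))\quad\text{uniformly on }\mathcal T.\tag{A.12}
$$

*Step 3: $q$ concentrates near the modes.* Multiply the identity in (A.9) by $M$ and average. Since $\mathbb E[M\cdot\bar Z]\le\sigma d$, we get $\mathbb E|M|^2\le D\,\mathbb E|M|+d$. Hence $\mathbb E|Y|^2$ and $\mathbb E|b(Y)|^2$ are $O(D^2)$.

Next average the inequality in (A.9), and split according to whether $|Y|\le D^5$:
$$
\mathbb E|\bar Z|^2\lesssim\sigma^2+\frac{D^{5d}}{n\sigma^d}+\sqrt{\Pr(|Y|>D^5)}\lesssim D^{-4}.
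$$
Here we used $\delta_*\ge D/K$. It follows that $\mathbb E|\sigma\nabla\psi|^2\lesssim D^{-4}$.

Now $\Delta p/p=\sum_js_j|y-\mu_j|^2-d$. Integration by parts and (A.9) give
$$
\mathbb E\min_j|Y-\mu_j|^2-d\le\mathbb E\frac{\Delta p}p(Y)=\mathbb E[b(Y)\cdot\nabla\psi(Y)]=\mathbb E[(b(Y)-b(M))\cdot\nabla\psi(Y)]\lesssim1.\tag{A.13}
$$
This constant does not depend on $R$.

*Step 4: normalization.* Let $\zeta$ be continuous with $\mathbf 1_{B(0,R-1)}\le\zeta\le\mathbf 1_{B(0,R)}$. Since $\delta_{\min}\to\infty$, we have $p(\mu_j+\cdot)\to\alpha_j\varphi$ locally uniformly. Consequently
$$
\int\chi(y-x)\,\zeta(x-\mu_j)\frac{p(x)}{\tilde p(y)}\,dx-\zeta(y-\mu_j)\to0\quad\text{uniformly in }y.
$$
Indeed, the range $|y-x|>D^{-1/2}$ contributes at most $\int_{|u|>D^{-1/2}}\chi(u)e^{4D|u|}du\to0$. On the remaining range, $p(x)/\tilde p(y)\to1$ uniformly.

Integrate against $q$ and use (A.12):
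$$
\mathbb E\,\zeta(Y-\mu_j)=\alpha_jF(0)\int\zeta\varphi+o(1+F(0)).
$$
In particular $F(0)$ is bounded. By (A.13), the left side is $q(V_j)+O(R^{-2})$. Taking $R$ large gives $q(V_j)=\alpha_jF(0)+o(1)$. Summing over $j$ shows $F(0)\to1$, which proves Theorem 3.3.

For Corollary 3.1, note that $\log(\sigma^{-d}D^4)=o(\delta_*^2)$. The second claim then follows from Theorem 3.3. The first follows from Theorem 3.1, applied to a set $S$ with $\delta_S=\delta_*$. $\square$
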